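# ON THE SCHWARZ THEOREM FOR MIXED SECOND-ORDER DIRECTIONAL DERIVATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Schwarz derivative detects convexity from centred second differences in one direction. We study its counterpart for a pair of directions. We prove that there is an absolute constant $\alpha<1$ such that, for every function on a normed space which is $\alpha$-Hölder at each point, the lower Cominetti–Correa derivative is the lower semicontinuous hull of the lower mixed Schwarz derivative. In particular, such a function on a rectangle has the form $a(x)+b(y)$ if its mixed differences over centred squares of side $2h$ are $o(h^2)$ at every point. The hull formula remains true when the differences are replaced by their integral means, and we show that in this form it fails for some continuous functions. The case of continuous functions and non-averaged differences is left open.

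**Keywords:** generalized second-order directional derivative, Schwarz derivative, supermodularity, wave equation.

**2020 Mathematics Subject Classification:** 26B05, 26A24, 49J52, 35L05.

## 1. Introduction and preliminaries

Generalized second-order directional derivatives are of two kinds. Strict derivatives, such as that of Cominetti and Correa [5], let the base point move, so their signs carry information about a whole neighbourhood. Pointwise derivatives keep the base point fixed. They are easier to evaluate, but it takes a theorem to draw any conclusion from their signs. Comparisons of the two kinds can be found in [8, 11].

Pastor [8] reduced several tests for convexity to the classical theorem of Schwarz. The other derivatives in [8] are defined for a pair of directions $(u,v)$, whereas the Schwarz derivative is used only for $u=v$. For independent $u,v$, the property corresponding to convexity is supermodularity [10]. The usual proof of the Schwarz theorem then breaks down, because $\partial_u\partial_v$ is a wave operator and has no maximum principle.

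Two earlier results are close to this problem. Ash, Cohen, Freiling and Rinne [1] treated continuous functions whose symmetric mixed derivative vanishes when the two increments tend to zero independently. Banakh and Mykhaylyuk [3] solved the wave equation in the class of separately twice differentiable functions. Equal increments give much less information than independent ones. They belong to the circle of questions around square convergence of double trigonometric series (see the survey [2]), and for them we know of no published answer even for Lipschitz functions.

Our aim is to prove the mixed Schwarz theorem for equal increments, with a one-sided hypothesis, and below Lipschitz regularity. Theorem 3.2 does this for pointwise $\alpha$-Hölder functions, where $\alpha<1$ is an absolute constant that we do not compute. This class contains all locally Lipschitz functions, all everywhere Fréchet differentiable functions, and many nowhere differentiable ones. Only integral means of the differences are needed. Theorem 4.1 shows that for these means, in contrast with the case $u=v$, continuity is not enough.

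In what follows, $X$ is a normed space, $U\subset X$ is open, $f:U\to\mathbf R$ is continuous, $p\in U$, and $u,v\in X$.

**Definition 1.1** [5]. The lower Cominetti–Correa derivative is
$$f_\infty(p)(u,v)=\liminf_{p'\to p,\ s,t\downarrow0}\frac{f(p'+su+tv)-f(p'+su)-f(p'+tv)+f(p')}{st}.$$
We call $f$ *supermodular in the directions* $(u,v)$ if the numerator is nonnegative whenever $s,t>0$ and $p'+[0,s]u+[0,t]v\subset U$.

**Definition 1.2.** Put
$$\Delta_t=f(p+tu+tv)-f(p+tu-tv)-f(p-tu+tv)+f(p-tu-tv).$$
The *lower mixed Schwarz derivative* and the *lower mixed mean derivative* are
$$f''_S(p)(u,v)=\liminf_{t\downarrow0}\frac{\Delta_t}{4t^2},\qquad f''_M(p)(u,v)=\liminf_{h\downarrow0}\frac3{4h^3}\int_0^h\Delta_t\,dt .$$

Unlike [8], we use the lower limit in $f''_S$. Clearly
$$f_\infty\le f''_S\le f''_M. \tag{1}$$

**Definition 1.3.** The function $f$ is *pointwise $\alpha$-Hölder* if, for each $p\in U$,
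$$\limsup_{p'\to p}\frac{|f(p')-f(p)|}{\|p'-p\|^{\alpha}}<\infty .$$

We recall two known results for comparison.

**Theorem 1.1** (Schwarz; see [6, 8]). *A continuous function on an open convex set is convex if and only if $\limsup_{t\downarrow0}\Delta_t/t^2\ge0$ for all $p$ and all $u=v$.*

**Theorem 1.2** [1]. *Let $f:\mathbf R^2\to\mathbf R$ be continuous, and suppose that at every point*
$$f(x+h,y+k)-f(x+h,y-k)-f(x-h,y+k)+f(x-h,y-k)=o(hk)$$
*as $h,k\downarrow0$ independently. Then $f(x,y)=a(x)+b(y)$.*

Most of our work takes place in the plane. We write $z=(x,y)$, $\square=\partial_x^2-\partial_y^2$, $B_\rho=[-\rho,\rho]^2$, and
$$D_hF(z)=F(x+h,y)+F(x-h,y)-F(x,y+h)-F(x,y-h).$$
By mollification, a continuous $F$ satisfies $\square F\ge0$ in the sense of distributions if and only if it is supermodular in the directions $((1,1),(1,-1))$. In particular, $\square F\ge0$ near $z$ implies $D_hF(z)\ge0$ for small $h$.

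The proof rests on the factorization
$$\square=(A_x+A_y)(A_y-A_x),\qquad A_x=\sqrt{\lambda^2-\partial_x^2},\quad A_y=\sqrt{\lambda^2-\partial_y^2}.$$
The first factor has a maximum principle, and the second is a positive superposition of the differences $D_h$. Combining Baire category with potential theory is a method from the uniqueness theory of trigonometric series; compare Bourgain [4]. The gain of a small exponent from a nonlocal maximum principle is familiar from regularity theory [9].

## 2. A minimum principle

For $r>0$, let $\mathcal K_r$ be the set of positive integrable functions $\varphi\in C^2(\mathbf R^2)$ with
$$r|\nabla\varphi|\le\varphi,\qquad r^2\|\nabla^2\varphi\|\le\varphi .$$
These functions are bounded, and $\mathcal K_r\subset\mathcal K_{r'}$ for $r'<r$. The class $\mathcal K_r$ is preserved by convolution with nonzero finite positive measures.

Fix an even smooth probability density $\zeta_0$ which is positive exactly on $(-1,1)$. Put $\zeta=\zeta_0\otimes\zeta_0$ and $\zeta_t(z)=t^{-2}\zeta(z/t)$. The letters $c,C$ denote positive constants which may change from line to line.

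Let $\lambda>0$. For $a>0$, the function on $\mathbf R$ with Fourier transform $\exp(-a\sqrt{\lambda^2+\xi^2})$ is
$$P_a(x)=a\,j\big(\sqrt{x^2+a^2}\big),\qquad j(R)=\frac{\lambda K_1(\lambda R)}{\pi R}=\frac{e^{-\lambda R}}{\pi R^2}\int_0^\infty e^{-s}\sqrt{s^2+2\lambda Rs}\,ds, \tag{2}$$
where $K_1$ is the modified Bessel function; see [7, Section 7.11]. The function $j$ is decreasing, $R^2e^{\lambda R}j(R)$ is increasing, and $j(R)\le CR^{-2}e^{-\lambda R/2}$.

Equivalently, $\pi j(R)=\int_\lambda^\infty e^{-\mu R}\sqrt{\mu^2-\lambda^2}\,d\mu$. Differentiating and substituting $\mu=\lambda+s/R$, we get $|j^{(k)}|\le C_k(\lambda+1/R)^kj$. Hence
$$|\partial_x^kP_a|\le C_k\Big(\lambda+\frac1{\sqrt{x^2+a^2}}\Big)^kP_a,\qquad |\partial_x^k\partial_aP_a|\le C_k\Big(\lambda+\frac1a\Big)^{k+1}P_a. \tag{3}$$
The following consequences are uniform in $0<\lambda\le1$. The function $P_1$ has a positive lower bound on each bounded set. The functions $P_a(\cdot-x_0)$ and $P_1$ are comparable when $a$, $1/a$ and $x_0$ are bounded. Finally,
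$$P_a(x)\le C_\rho\,aP_1(x)\qquad(0<a\le1,\ |x|\ge\rho>0). \tag{4}$$

Put
$$P_{a,b}=P_a\otimes P_b,\qquad G=\int_0^\infty P_{s,s}\,ds .$$
Then $2\lambda G$ is a probability density, and convolution with $G$ inverts $\Lambda=A_x+A_y$. Here $A_x$ and $A_y$ act in the respective variable by
$$A\psi(x)=\lambda\psi(x)-\int_0^\infty\big(\psi(x+h)+\psi(x-h)-2\psi(x)\big)j(h)\,dh. \tag{5}$$

We localize by means of the weight $W(z)=\cosh(\eta x)\cosh(\eta y)$, where $0\le\eta\le\lambda/2$. Analytic continuation of the Fourier transform gives
$$P_{a,b}*W=e^{-(a+b)\lambda'}W,\qquad \lambda'=\sqrt{\lambda^2-\eta^2}\ge\lambda/2. \tag{6}$$

**Lemma 2.1.** *There is an absolute constant $c\in(0,1)$ such that the following hold.*

(a) *$P_{a,b}\in\mathcal K_{c\min(a,b,1/\lambda)}$.*

(b) *If $\lambda\le1$ and $0<s\le1$, then $\zeta*P_{s,s}\in\mathcal K_{c\sqrt s}$.*

(c) *If $\lambda\le1$ and $0<a\le1/10$, then $P_{2a}-2^{-3/2}P_a$ is the convolution of $P_{a/3}$ with a positive integrable function.*

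**Proof.** Part (a) follows from (3).

For (b), let $g=\zeta_0*P_s$. If $|x|\ge2$, then $|g'|+|g''|\le Cg$ by (3). On the whole line $g>0$ and $|g''|\le C$, so $g'^2\le Cg$. If $|x|\le2$, then $g\ge cs$ by (2). Thus $\sqrt s\,|g'|+s|g''|\le Cg$ everywhere, and $\zeta*P_{s,s}=g\otimes g$.

For (c), the monotonicity of $R^2e^{\lambda R}j(R)$ gives
$$P_{a_2}\ge\frac{a_1}{a_2}\,e^{-\lambda(a_2-a_1)}P_{a_1}\qquad(a_1<a_2).$$
Hence $P_{5a/3}\ge\frac25e^{-1/10}P_{2a/3}>2^{-3/2}P_{2a/3}$. It remains to convolve with $P_{a/3}$. ■

**Lemma 2.2.** *Let $\varphi\in\mathcal K_r$ and $0<\sigma\le1/2$. Let $\mu$ be a probability measure with $\int e^{|z|/r}d\mu\le1+\sigma/2$. Then $\psi=\varphi-(1-\sigma)\varphi*\mu$ belongs to $\mathcal K_{r\sqrt\sigma/3}$, and $\psi\le2\sigma\varphi$.*

**Proof.** Both $|\varphi(z-z')-\varphi(z)|$ and $r|\nabla\varphi(z-z')-\nabla\varphi(z)|$ are at most $(e^{|z'|/r}-1)\varphi(z)$. Since $\psi=\sigma\varphi+(1-\sigma)(\varphi-\varphi*\mu)$, we obtain
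$$\tfrac12\sigma\varphi\le\psi\le\tfrac32\sigma\varphi,\qquad r|\nabla\psi|\le\tfrac32\sigma\varphi\le3\psi,\qquad r^2\|\nabla^2\psi\|\le2\varphi\le4\psi/\sigma .\qquad ■$$

For the rest of this section, $T$ is a compactly supported distribution of order at most two, and $V=T*G$. Thus
$$\langle V,\varphi\rangle=\int_0^\infty\langle T,\varphi*P_{s,s}\rangle\,ds$$
for every $\varphi\in C^2$ which is bounded together with its first two derivatives. Given $\kappa>0$ and $0<\gamma\le1/4$, we consider the one-sided bound
$$\langle T,\varphi\rangle\ge-\kappa r^{-1-\gamma}\int\varphi W\qquad(0<r\le1/\lambda,\ \varphi\in\mathcal K_r). \tag{7}$$

**Lemma 2.3.** *If (7) holds, then $\langle V,\varphi\rangle\ge-C\gamma^{-1}\kappa r^{-\gamma}\int\varphi W$ for the same $r$ and $\varphi$, with $C$ absolute.*

**Proof.** The function $\varphi*P_{s,s}$ lies in both $\mathcal K_r$ and $\mathcal K_{c\min(s,1/\lambda)}$. By (6), its integral against $W$ is at most $e^{-\lambda s}\int\varphi W$. Apply (7) with the first class for $s\le r$ and with the second for $s>r$, and integrate in $s$. ■

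The next proposition replaces the large factor $C/\gamma$ by a small one.

**Proposition 2.1.** *For every $\varepsilon>0$ there is $\gamma\in(0,1/4]$ with the following property. Let $0<\eta\le\gamma\lambda$, let (7) hold, and let $T\ge0$ outside a closed set $Z$. Suppose that*
$$\frac1\theta\int_0^\theta(V*P_{a,\theta-a})(w)\,da\ge-\gamma\kappa\,\theta^{-\gamma}W(w)\qquad(w\in Z,\ 0<\theta\le1/\lambda). \tag{8}$$
*Then*
$$\langle V,\varphi\rangle\ge-\varepsilon\kappa r^{-\gamma}\int\varphi W\qquad(0<r\le1/\lambda,\ \varphi\in\mathcal K_r). \tag{9}$$

The integral in (8) is well defined, since Lemma 2.3 provides an integrable minorant.

**Proof.** Suppose that for some $\varepsilon$ the assertion fails for every $\gamma=\gamma_n=1/n$, $n\ge4$. We attach the index $n$ to the corresponding data when necessary. Constants may depend on $\varepsilon$, but not on $n$.

*Step 1. An almost extremal point.* Let $M$ be the least constant which can replace $\varepsilon\kappa$ in (9). By assumption and Lemma 2.3, $\varepsilon\kappa<M<\infty$. Let $m\in[0,\infty]$ be the least constant such that $V*\zeta_t\ge-mt^{-\gamma}W$ for all $t\le1/\lambda$.

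By Lemma 2.2, every $\varphi\in\mathcal K_r$ can be written as $\frac12\varphi*\zeta_{r/10}+\psi$ with $\psi\in\mathcal K_{r/5}$. Since $\zeta_t*W\ge W$, we have $\int\psi W\le\frac12\int\varphi W$. Therefore
$$2M\le10^\gamma m+5^\gamma M,$$
and so $m\ge(1-o(1))M$ as $n\to\infty$.

Choose $t\le1/\lambda$ for which the infimum of $t^\gamma(V*\zeta_t)/W$ is at most $-(1-o(1))M$. This infimum is attained, because $V*\zeta_t$ is bounded and $W\to\infty$ at infinity. Translate the minimum point to $0$, dilate by the factor $1/t$, and multiply $T$ and $W$ by positive constants. Conditions (6)–(8) keep their form, and we may assume that
$$t=1,\qquad M=1,\qquad W(0)=1,\qquad \lambda\le1,\qquad \kappa\le1/\varepsilon .$$
Now $W$ is a multiple of a translate of a weight with $\eta\le\gamma_n$. Thus $W_n\to1$ locally uniformly, and
$$\langle V_n,\zeta\rangle\le-1+o(1). \tag{10}$$

The function $g=V*\zeta$ satisfies $g\ge g(0)W$ and $g(0)<0$. By (6),
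$$\int_0^s\langle T,\zeta*P_{s',s'}\rangle\,ds'=g(0)-(g*P_{s,s})(0)\le g(0)(1-e^{-2s\lambda'}).$$
Dividing by $s$ and letting $s\downarrow0$, we get $\langle T,\zeta\rangle<0$. Hence $Z_n$ meets $B_1$. After passing to a subsequence, $\operatorname{dist}(\cdot,Z_n)$ converges locally uniformly to the distance from a nonempty closed set $Z_\infty$.

*Step 2. A limit measure.* Put
$$\ell_n(\varphi)=\langle V_n,\varphi\rangle+\int\varphi W_n,\qquad q_n=\zeta*P_{1,1},$$
where the kernel has parameter $\lambda_n$. We have $q_n\in\mathcal K_c$ and $\int q_nW_n\le C$. Since $M=1$,
$$\ell_n(\varphi)\ge-(r^{-\gamma_n}-1)\int\varphi W_n\qquad(0<r\le1,\ \varphi\in\mathcal K_r). \tag{11}$$
By (7), (10) and Lemma 2.1(b),
$$\langle V_n,q_n\rangle=\langle V_n,\zeta\rangle-\int_0^1\langle T_n,\zeta*P_{s,s}\rangle\,ds\le C\int_0^1s^{-(1+\gamma_n)/2}ds\le C.$$
Thus $\ell_n(q_n)\le C$.

Define
$$\|\varphi\|_n=\sup\frac{|\varphi|+|\nabla\varphi|+\|\nabla^2\varphi\|}{q_n}.$$
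If $\|\varphi\|_n\le1$, then $2q_n\pm\varphi\in\mathcal K_c$. So (11) yields
$$|\ell_n(\varphi)|+|\langle V_n,\varphi\rangle|\le C\|\varphi\|_n. \tag{12}$$
If moreover $\varphi\ge0$ and $0<\sigma<1$, then $\varphi+\sigma q_n\in\mathcal K_{c\sigma}$, whence
$$\ell_n(\varphi)\ge-C\sigma-C\big((c\sigma)^{-\gamma_n}-1\big).$$
Letting first $n\to\infty$ and then $\sigma\downarrow0$, we obtain
$$\varphi_n\ge0,\quad \sup_n\|\varphi_n\|_n<\infty\quad\Longrightarrow\quad\liminf_n\ell_n(\varphi_n)\ge0. \tag{13}$$

By (12) and (13), a subsequence of $\ell_n$ converges on $C_c^\infty(\mathbf R^2)$ to a positive measure $\nu$. Let $O$ be the complement of its support. By (10), $\int\zeta\,d\nu=0$, so $O\ne\emptyset$.

*Step 3. The set $O$ meets $Z_\infty$.* Suppose that it does not. Let $I\times J$ be a bounded open rectangle whose closure lies in $O$. Take $\psi=\psi_1\otimes\psi_2$, where $\psi_1,\psi_2\ge0$ are smooth and positive exactly on $I$ and $J$, respectively.

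For large $n$ the support of $\psi$ misses $Z_n$. By (6),
$$\ell_n(\Lambda_n\psi)=\langle T_n,\psi\rangle+2\lambda_n'\int\psi W_n\ge0 .$$
Formula (5), applied to $\psi_1,\psi_2$ and their derivatives, shows that $\|\Lambda_n\psi\|_n\le C$. It also shows that $\Lambda_n\psi\le0$ outside $\bar I\times\bar J$. Further, $\Lambda_n\psi$ has a negative upper bound, independent of $n$, on each compact subset of the cross
$$(\mathbf R\times J)\cup(I\times\mathbf R)$$
which is disjoint from $\bar I\times\bar J$.

Let $\varphi\ge0$ be a test function supported in this cross, and let $0\le\omega\in C_c^\infty(O)$ equal $1$ near $\bar I\times\bar J$. For suitable constants,
$$\Lambda_n\psi+c\varphi\le C\omega .$$
By (13), $c\int\varphi\,d\nu\le C\int\omega\,d\nu=0$. So the cross lies in $O$. Repeating the argument with arbitrarily long rectangles inside $\mathbf R\times J$, we get $O=\mathbf R^2$. This is impossible, as $Z_\infty\ne\emptyset$.

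Fix $w\in O\cap Z_\infty$ and $w_n\in Z_n$ with $w_n\to w$. Write
$$T_n(a,b)=(T_n*P_{a,b})(w_n),\qquad V_n(a,b)=(V_n*P_{a,b})(w_n).$$
Then $T_n(a,b)=-(\partial_a+\partial_b)V_n(a,b)$. By (3) and (12), both quantities are bounded, uniformly in $n$, on compact subsets of $(0,\infty)^2$.

*Step 4. Kernels concentrating on a line.* Let $0<b_0\le1$, $b_0\le b\le2$ and $0<a\le1/10$. In this step the constants may depend on $b_0$. By Lemma 2.1,
$$(P_{2a}-2^{-3/2}P_a)\otimes P_b\in\mathcal K_{ca},$$
and this function is at most $P_{2a,b}$. Thus (6) and (7) give
$$a^{3/2}T_n(a,b)\le(2a)^{3/2}T_n(2a,b)+Ca^{1/2-\gamma_n}.$$
We iterate until the first argument exceeds $1/10$. As $\gamma_n\le1/4$, the errors have a bounded sum. Hence $T_n(a,b)\le Ca^{-3/2}$ for $0<a\le2$. Consequently,
$$V_n(a,b)=V_n(a+1,b+1)+\int_0^1T_n(a+s,b+s)\,ds\le C(b_0)\,a^{-1/2} \tag{14}$$
for $0<a\le1$ and $b_0\le b\le1$. The same holds with the two variables interchanged.

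*Step 5. The contradiction.* Choose $\rho>0$ and $0\le\omega\in C_c^\infty(O)$ with $\omega=1$ on $w+B_{2\rho}$. For fixed $a,b\in(0,1]$ and large $n$, (4) gives
$$P_{a,b}(\cdot-w_n)\le C_{a,b}\,\omega+C_\rho\,a\,P_{1,b}(\cdot-w_n)+C_\rho\,b\,P_{a,1}(\cdot-w_n).$$
Apply (13) to the difference of the two sides. Using $\int\omega\,d\nu=0$, (6), and (14) with $b_0=1$, we find
$$\limsup_nV_n(a,b)\le-e^{-(a+b)}+C(ab^{-1/2}+ba^{-1/2}),$$
where $C$ does not depend on $a,b$.

For fixed $\theta\le1$, (14) with $b_0=\theta/2$ provides an integrable majorant of $V_n(a,\theta-a)$ on $(0,\theta)$. By Fatou's lemma,
$$\limsup_n\frac1\theta\int_0^\theta V_n(a,\theta-a)\,da\le-e^{-\theta}+C\sqrt\theta .$$
The right-hand side is negative for small $\theta$. By (8), the left-hand side is nonnegative. ■

## 3. Second-order characterizations of a supermodular function

We first fix the exponent. Choose $\sigma\in(0,1/2]$ with
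$$2\sigma(\sqrt\sigma/3)^{-5/4}\le1/4 .$$
By (6), $G$ has an exponential moment. Scaling therefore gives an absolute constant $K\ge1$ such that $\mu=2\lambda G\,dz$ satisfies the hypothesis of Lemma 2.2 whenever $\lambda=K/r$. Let $\gamma$ be given by Proposition 2.1 for $\varepsilon=K^{-5/4}/8$, and put
$$\alpha=1-\gamma .$$
This is an absolute constant in $(0,1)$.

**Theorem 3.1.** *Let $\Omega\subset\mathbf R^2$ be open, and let $F:\Omega\to\mathbf R$ be pointwise $\alpha$-Hölder, with $\alpha$ as above. If*
$$\liminf_{h\downarrow0}h^{-3}\int_0^hD_tF(z)\,dt\ge0\qquad\text{for every }z\in\Omega,$$
*then $\square F\ge0$ in $\Omega$ in the sense of distributions.*

**Proof.** Adding an arbitrarily small positive multiple of $x^2$, we may assume that at each $z$ the integral is nonnegative for all small $h$. Let $E$ be the relatively closed set of points having no neighbourhood in which $\square F\ge0$. Suppose that $E\ne\emptyset$.

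*Step 1. Localization.* Since $F$ is continuous, each of the two conditions in (15) below is closed in $w$ for fixed $C$ and $\delta$. We apply the Baire theorem in $E$ and translate. This gives $0\in E$ and $\delta\in(0,1)$ with $B_{4\delta}\subset\Omega$ such that every $w\in Z:=E\cap B_{3\delta}$ satisfies
$$|F(z)-F(w)|\le C|z-w|^\alpha\quad(|z-w|\le\delta),\qquad\int_0^hD_tF(w)\,dt\ge0\quad(0<h\le\delta). \tag{15}$$
Take a smooth $\chi\ge0$, supported in $B_{3\delta}$ and equal to $1$ near $B_{2\delta}$. Put $T=\chi\,\square F$. Then $T\ge0$ outside $Z$. From now on, constants may depend on $F,\chi,\delta$, but not on $\eta,\lambda,r,\theta$.

Let $r\le\delta/10$ and $\varphi\in\mathcal K_r$. Choose a smooth $0\le\omega\le1$, equal to $1$ near $Z$ and supported in the $r$-neighbourhood of $Z$, with $|\nabla^k\omega|\le Cr^{-k}$ for $k=1,2$. On that neighbourhood, (15) shows that $F_r=F*\zeta_r$ satisfies
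$$|F-F_r|\le Cr^\alpha,\qquad|\square F_r|\le Cr^{\alpha-2}.$$
With $\psi=\chi\omega\varphi$, we obtain
$$\langle T,\varphi\rangle\ge\langle\square F,\psi\rangle=\int(F-F_r)\,\square\psi+\int\psi\,\square F_r\ge-Cr^{-1-\gamma}\int\varphi. \tag{16}$$

Let $\eta$ be so large that $r_0:=\gamma/\eta\le\delta/10$, and let $W$ be the corresponding weight. Denote by $\kappa_*$ the least nonnegative constant such that
$$\langle T,\varphi\rangle\ge-\kappa_*r^{-1-\gamma}\int\varphi W\qquad(0<r\le r_0,\ \varphi\in\mathcal K_r).$$
It is finite by (16). We shall prove that $\kappa_*\le Ce^{-\eta\delta}$.

*Step 2. Verification of (8).* Let $\lambda\ge1/r_0$, so that $\lambda\ge1$ and $\eta\le\gamma\lambda$. We claim that $V=T*G$ satisfies
$$\frac1\theta\int_0^\theta(V*P_{a,\theta-a})(w)\,da\ge-C_1e^{-\eta\delta}\theta^{-\gamma}W(w)\qquad(w\in Z,\ 0<\theta\le1/\lambda). \tag{17}$$

First let $w\notin B_\delta$. By (16) and Lemma 2.3 with weight $1$, the integrand is at least $-C\min(a,\theta-a)^{-\gamma}$. Since $W(w)\ge e^{\eta\delta}/2$, (17) follows.

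Now let $w\in Z\cap B_\delta$. Write $T=\square g+R$, where $g=\chi F$. The product rule gives
$$|\langle R,\varphi\rangle|\le C\int_{\mathbf R^2\setminus B_{2\delta}}(|\varphi|+|\nabla\varphi|).$$
By (6), the mass of $P_{a+s,b+s}$ outside $B_\delta$ is at most $2e^{-\eta\delta}e^{-\lambda s}$. For $a,b\le1$, (3) then yields
$$|(R*G*P_{a,b})(w)|\le Ce^{-\eta\delta}\int_0^\infty\Big(\lambda+\frac1{s+\min(a,b)}\Big)e^{-\lambda s}ds\le Ce^{-\eta\delta}\min(a,b)^{-\gamma}.$$
So the contribution of $R$ to (17) has the required size.

For the remaining term, the Fourier transform shows that
$$\square(G*P_{a,\theta-a})=(A_y-A_x)P_{a,\theta-a}=\frac d{da}P_{a,\theta-a}.$$
As $g$ is bounded and continuous, integration in $a$ gives
$$\frac1\theta\int_0^\theta(\square g*G*P_{a,\theta-a})(w)\,da=\int_0^\infty D_hg(w)\,j\big(\sqrt{h^2+\theta^2}\big)\,dh. \tag{18}$$
The left-hand integral is at first an improper one. Its integrand has an integrable minorant by the preceding estimates, so it is also a Lebesgue integral.

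For $h\le\delta$ we have $D_hg(w)=D_hF(w)$. The kernel on the right of (18) is positive and decreasing in $h$. Integration by parts and (15) therefore show that the integral over $(0,\delta)$ is nonnegative. The integral over $(\delta,\infty)$ is at least $-Ce^{-\lambda\delta/2}\ge-Ce^{-\eta\delta}$. This proves (17).

*Step 3. Improvement of the constant.* Put
$$\kappa=\max\big(\kappa_*,\,C_1\gamma^{-1}e^{-\eta\delta}\big).$$
Then Proposition 2.1 applies for every $\lambda\ge1/r_0$.

Let $r\le r_0$ and $\varphi\in\mathcal K_r$, and take $\lambda=K/r$. Lemma 2.2 gives
$$\varphi=2\lambda(1-\sigma)\,\varphi*G+\psi,\qquad\psi\in\mathcal K_{r\sqrt\sigma/3},\qquad\psi\le2\sigma\varphi .$$
We apply (9) to $\varphi\in\mathcal K_{1/\lambda}$, and the definition of $\kappa_*$ to $\psi$. The result is
$$\langle T,\varphi\rangle\ge-\Big(2\varepsilon K^{1+\gamma}+2\sigma(\sqrt\sigma/3)^{-1-\gamma}\Big)\kappa r^{-1-\gamma}\int\varphi W\ge-\frac\kappa2\,r^{-1-\gamma}\int\varphi W .$$
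Thus $\kappa_*\le\kappa/2$, which forces $\kappa_*\le Ce^{-\eta\delta}$.

*Step 4. Conclusion.* Let $\psi\ge0$ be a nonzero test function supported in $B_{\delta/4}$. Put $\varphi=\psi*P_{r_0,r_0}$, where the kernel has parameter $\lambda=1/r_0$. Then $\varphi\in\mathcal K_{cr_0}$, and (6) gives $\int\varphi W\le e^{\eta\delta/2}\int\psi$. Hence
$$\langle T,\varphi\rangle\ge-C\eta^{1+\gamma}e^{-\eta\delta/2}\int\psi .$$
As $\eta\to\infty$, we have $\varphi\to e^{-2}\psi$ in $C^2$. So $\square F\ge0$ near $0$, contrary to $0\in E$. ■

We now return to normed spaces.

**Theorem 3.2.** *Let $\alpha<1$ be the absolute constant fixed above. Let $f:U\to\mathbf R$ be pointwise $\alpha$-Hölder on an open subset $U$ of a normed space $X$, and let $u,v\in X$. Then the following are equivalent.*

(a) *$f$ is supermodular in the directions $(u,v)$.*

(b) *$f_\infty(p)(u,v)\ge0$ for every $p\in U$.*

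(c) *$f''_S(p)(u,v)\ge0$ for every $p\in U$.*

(d) *$f''_M(p)(u,v)\ge0$ for every $p\in U$.*

*Moreover, for every such $f$ and every $p\in U$,*
$$f_\infty(p)(u,v)=\lim_{\rho\downarrow0}\ \inf_{\|p'-p\|<\rho}f''_S(p')(u,v)=\lim_{\rho\downarrow0}\ \inf_{\|p'-p\|<\rho}f''_M(p')(u,v). \tag{19}$$

**Proof.** The implications (a) ⇒ (b) ⇒ (c) ⇒ (d) follow from the definitions and (1).

Suppose that $f''_M(\cdot)(u,v)\ge k\in\mathbf R$ on an open set $U'\subset U$. For $p'\in U'$ put
$$F(x,y)=f\big(p'+x(u+v)+y(u-v)\big)-2kx^2$$
on the open set where the argument of $f$ lies in $U'$. This function satisfies the hypotheses of Theorem 3.1, so $\square F\ge0$. It follows that
$$f(p'+su+tv)-f(p'+su)-f(p'+tv)+f(p')\ge kst \tag{20}$$
whenever $s,t>0$ and the corresponding parallelogram lies in $U'$. With $k=0$ this gives (d) ⇒ (a).

Taking small balls for $U'$ in (20), we see that the last member of (19) does not exceed the first. Conversely, let $k<f_\infty(p)(u,v)$. Then the quotients of Definition 1.1 exceed $k$ for all base points near $p$ and all small $s,t$. Hence $f''_S(\cdot)(u,v)\ge k$ near $p$. Together with (1), this proves (19). ■

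Applying the theorem to $f$ and $-f$, we obtain a counterpart of Theorem 1.2 for equal increments.

**Corollary 3.1.** *Let $f$ be pointwise $\alpha$-Hölder on a product of two open intervals, with $\alpha$ as in Theorem 3.2. If*
$$f(x+h,y+h)-f(x+h,y-h)-f(x-h,y+h)+f(x-h,y-h)=o(h^2)$$
*at every point, then $f(x,y)=a(x)+b(y)$.*

## 4. The mean derivative of a continuous function

For $u=v$, the implication (d) ⇒ (a) of Theorem 3.2 holds for all continuous functions, by Theorem 1.1 applied on lines. We show that this is false for independent directions. The construction concentrates the negative part of $\square F$ near finitely many horizontal lines and then raises $F$ along these lines by thin ridges.

Write $M_hF=h^{-1}\int_0^hD_tF\,dt$. We call $F\in C^\infty(B_2)$ *$\varepsilon$-admissible* if there is a relatively open set $\Gamma\subset B_1$ such that

1. $[x,1]\times\{y\}\subset\Gamma$ whenever $(x,y)\in\Gamma$;
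2. $\square F>0$ on $B_1\setminus\Gamma$;
3. $M_hF\ge-\varepsilon$ on $\Gamma$ for $0<h\le1$.

**Lemma 4.1.** *Let $F$ be $\varepsilon$-admissible and $0<\varepsilon'\le\varepsilon$. Then there is an $\varepsilon'$-admissible function $F'$ with $\sup_{B_2}|F'-F|\le3\varepsilon$ and $\int_{B_1}|F'-F|\le\varepsilon'$.*

**Proof.** Choose a smooth $\chi\ge0$ such that $B_1\cap\operatorname{supp}\chi\subset\Gamma$ and $\square F+\chi>0$ on $B_1$. Let $N$ be the union of the segments $[x,1]\times\{y\}$ over $(x,y)\in B_1\cap\operatorname{supp}\chi$. It is a compact subset of $\Gamma$.

For small $\tau>0$, let $b_\tau$ be smooth and $1$-periodic, with $|b_\tau|,|b_\tau'|\le1$, and with $b_\tau''=-1$ outside the $\tau$-neighbourhood of the integers. One obtains it by mollifying the periodic extension of $t(1-t)/2$. Put
$$e(x,y)=s^2\chi(x,y)\,b_\tau(y/s).$$
Where $\operatorname{dist}(y,s\mathbf Z)>\tau s$, we have $\square e=\chi+O(s)$, uniformly in $\tau$. We can therefore fix $s>0$ such that, for every $\tau$, we have $|e|\le\varepsilon'/16$ on $B_2$ and $\square(F+e)>0$ on $B_1\setminus N_\tau$, where
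$$N_\tau=\{(x,y)\in N:\operatorname{dist}(y,s\mathbf Z)\le\tau s\}.$$
The parameter $\tau$ will be chosen last.

Let $y_1,\dots,y_m$ be the points of $s\mathbf Z$ whose horizontal lines meet $N$, and write the intersections as $[x_i,1]\times\{y_i\}$. Choose $d\in(0,1/4]$ such that $M_hF\ge-\varepsilon'/4$ on $B_1$ for $h\le4d$. Put $L=80\varepsilon/\varepsilon'$. Let $\Phi$ be smooth, with $0\le\Phi'\le2$, $\Phi=0$ on $(-\infty,0]$, and $\Phi=1$ on $[1,\infty)$. For $r>0$ define
$$\xi_i(x,y)=\frac{x-x_i}d-\frac1{2L}\log\Big(1+\frac{(y-y_i)^2}{r^2}\Big),\qquad g=2\varepsilon\sum_{i=1}^m\Phi(\xi_i),$$
and set
$$F'=F+e+g,\qquad\Gamma'=\{z\in\Gamma:\xi_i(z)>-1\text{ for some }i\}.$$

Within $B_2$, the set $\{\xi_i\ge-1\}$ lies in the strip $|y-y_i|\le\rho$, where $\rho=r\exp(L+3L/d)$. On $\{\xi_i\ge0\}$ we also have $x\ge x_i$. Take $r$ so small that $\rho<s/4$ and $B_1\cap\operatorname{supp}g\subset\Gamma$. Then the strips are disjoint, $0\le g\le2\varepsilon$ on $B_2$, and $B_1\cap\operatorname{supp}g\subset\Gamma'$. For small $r$, both required bounds on $F'-F$ hold.

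The set $\Gamma'$ is relatively open and has property 1. It contains the segments $[x_i,1]\times\{y_i\}$. Once $r$ is fixed, compactness gives $N_\tau\subset\Gamma'$ for small $\tau$, and property 2 follows.

It remains to check property 3. Let $z=(x,y)\in\Gamma'$ with $\xi_i(z)>-1$, and put $h_1=\min(d/L,s/4)$.

If $h\le h_1$, only the $i$-th summand of $g$ contributes to $M_hg(z)$. For $|t|\le h$,
$$g(x+t,y)+g(x-t,y)\ge2g(z)-\frac{4\varepsilon}L,\qquad g(x,y+t)\le g(z)+\frac{4\varepsilon}L\log^+\frac{|y-y_i|}{|y+t-y_i|}.$$
The mean of the logarithm over $|t|\le h$ is at most $\log2$ if $h\le|y-y_i|/2$, and at most $|y-y_i|/h\le2$ otherwise. Hence $M_hg(z)\ge-20\varepsilon/L=-\varepsilon'/4$.

If $h>h_1$, the vertical terms contribute at least $-4\varepsilon m\rho/h_1$ to $M_hg(z)$. This exceeds $-\varepsilon'/4$ if $r$ is small enough. The horizontal terms are nonnegative. Since $g(x+t,y)=2\varepsilon$ for $2d\le t\le1$, they contribute at least $\varepsilon$ when $h\ge4d$.

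Finally, $|M_he|\le\varepsilon'/4$. We use $M_hF\ge-\varepsilon'/4$ for $h\le4d$ and $M_hF\ge-\varepsilon$ for $h\ge4d$. In both cases $M_hF'(z)\ge-\varepsilon'$. ■

**Theorem 4.1.** *Let $u=(\frac12,\frac12)$ and $v=(\frac12,-\frac12)$. There is a continuous function $f$ on $(-1,1)^2$ which satisfies $f''_M(z)(u,v)\ge0$ at every point but is not supermodular in the directions $(u,v)$.*

**Proof.** The function $F_0=-x^2$ is $1$-admissible, with $\Gamma_0=B_1$. Take $1=\varepsilon_0\ge\varepsilon_1\ge\dots>0$ with $\sum_{k\ge1}\varepsilon_k$ small. Lemma 4.1 gives $\varepsilon_k$-admissible functions $F_k$, with sets $\Gamma_k$, converging uniformly on $B_2$ to a function $f$ with
$$\int_{B_1}|f-F_0|\le\sum_{k\ge1}\varepsilon_k .$$
Since $\square F_0=-2$, the distribution $\square f$ is not nonnegative in $(-1,1)^2$ if this sum is small enough. So $f$ is not supermodular in the directions $(u,v)$.

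Let $z\in(-1,1)^2$. If $\operatorname{dist}(z,\Gamma_k)\to0$ along a subsequence, uniform convergence gives $M_hf(z)\ge0$ for all $h\le1$. Otherwise $\square F_k>0$ on a fixed neighbourhood of $z$ for all large $k$. Then $\square f\ge0$ there, and $M_hf(z)\ge0$ for small $h$. As $\Delta_t=D_tf(z)$ for our $u,v$, we have $f''_M(z)(u,v)\ge0$ in both cases. ■

**Remark 4.1.** The constant $\alpha$ comes from a compactness argument, and we do not know the infimum of the exponents for which Theorem 3.2 holds. We also do not decide whether the implication (c) ⇒ (a), or Corollary 3.1, holds for all continuous functions. By Theorem 4.1, a proof of (c) ⇒ (a) in that generality would have to use more than the sign of the integral means.

## References

[1] J.M. Ash, J. Cohen, C. Freiling and D. Rinne, *Generalizations of the wave equation*, Trans. Amer. Math. Soc. **338** (1993), 57–75.

[2] J.M. Ash and G. Wang, *A survey of uniqueness questions in multiple trigonometric series*, Contemp. Math. **208** (1997), 35–71.

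[3] T. Banakh and V. Mykhaylyuk, *Separately twice differentiable functions and the equation of string oscillation*, arXiv:1104.5211.

[4] J. Bourgain, *Spherical summation and uniqueness of multiple trigonometric series*, Internat. Math. Res. Notices (1996), no. 3, 93–107.

[5] R. Cominetti and R. Correa, *A generalized second-order derivative in nonsmooth optimization*, SIAM J. Control Optim. **28** (1990), 789–809.

[6] J.-B. Hiriart-Urruty and C. Lemaréchal, *Convex Analysis and Minimization Algorithms*, Springer, Berlin 1993.

[7] E.H. Lieb and M. Loss, *Analysis*, 2nd ed., Amer. Math. Soc., Providence 2001.

[8] K. Pastor, *On relations among the generalized second-order directional derivatives*, Discuss. Math. Differ. Incl. Control Optim. **21** (2001), 235–247.

[9] L. Silvestre, *Hölder estimates for solutions of integro-differential equations like the fractional Laplace*, Indiana Univ. Math. J. **55** (2006), 1155–1174.

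[10] D.M. Topkis, *Minimizing a submodular function on a lattice*, Oper. Res. **26** (1978), 305–321.

[11] X.Q. Yang, *On relations and applications of generalized second-order directional derivatives*, Nonlinear Anal. **36** (1999), 595–614.
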